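# A Short Convergence Proof for the Stochastic Frank-Wolfe SVM Algorithm, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ouyang and Gray state that their stochastic Frank-Wolfe algorithm (SFW) has dual error at most $Q/(k+\zeta)$ at every iterate $k$, for some $\zeta\ge-1/2$. This statement is false, so we cannot prove it as printed. We give a short, self-contained proof of the corrected bound $4Q/(k+2-B)$ for $k\ge B+2$, with the same algorithm and the same $Q$. The delay $B$ is finite whenever rejected samples keep being offered. Explicit examples show that $B$ can be of the order of the training set size, that the factor 4 in this bound is sharp, and that no choice of $\zeta$ rescues the printed numerator.

## 1 Introduction

A kernel support vector machine (SVM) with squared hinge loss and a regularized bias can be trained by maximizing a concave quadratic $f$ over the unit simplex [1]. The Frank-Wolfe method (FW) [2] solves this problem with sparse iterates [3], but each of its steps inspects all $N$ samples. The SFW algorithm of Ouyang and Gray [4] inspects only a working set and one offered sample. Their main result, Theorem 4.1 of [4], asserts that for some $\zeta\ge-1/2$,

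$$f(\alpha^*)-f(\alpha^{(k)})\le\frac{Q}{k+\zeta}\qquad\text{for all }k\ge1, \tag{1.1}$$

where $Q$ is the largest curvature along the search directions of the run. From this they derive a running time of $O(dQ^2/\epsilon^2)$ in dimension $d$.

The argument in [4] has two errors. Its inequality (4.18) says that the maximum of $f$ over a face of the simplex is at least the global maximum, whereas the reverse holds. The proof of the theorem then loses a factor of 4 when squaring a directional derivative. Section 5 shows that each error affects the statement itself.

For deterministic FW, short proofs of the $O(1/k)$ rate are well known. The simplest we know is an induction along the stepsize schedule $2/(k+2)$ [5][6]. Another proof separates clamped from unclamped steps [7]. Both need a direction found by searching all vertices, which SFW does not do. For FW with a randomly subsampled search, Kerdreux, Pedregosa and d'Aspremont [8] prove an expected rate. With one vertex sampled per step, their iteration bound is of order $N$ times the deterministic one.

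In this paper we prove a corrected form of (1.1) for SFW itself. The proof consists of one counting lemma, applied twice. It needs no Wolfe dual, matrix decomposition, stepsize schedule or case analysis for clamping. We know of no earlier correction of (1.1).

Several ingredients are borrowed. The one-step inequality is the standard one [5], reciprocal errors are also tracked in [3][4], and counting only the good steps is familiar from away-step analyses [9]. The argument that a working set which stops growing must contain the solution is adapted from simplicial decomposition [10]. Our change to the rate calculation is to test the line search at a stepsize proportional to the *next* error. For deterministic FW, this is only a modest simplification of [5][6].

## 2 The Frank-Wolfe Method

Let $A$ be a symmetric positive definite $N\times N$ matrix, and put

$$f(\alpha)=-\alpha^TA\alpha,\qquad g(\alpha)=\nabla f(\alpha)=-2A\alpha.$$

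Let $\triangle$ be the unit simplex, with vertices $e(1),\dots,e(N)$, and let $\triangle_S$ be the face spanned by a nonempty index set $S$. By strict concavity, $f$ has a unique maximizer on each face. The maximizer on $\triangle$ is denoted by $\alpha^*$.

Our analysis rests on the identity

$$f(\alpha+\mathbf d)=f(\alpha)+\mathbf d^Tg(\alpha)-\mathbf d^TA\mathbf d. \tag{2.2}$$

Taking $\mathbf d=u-\alpha$ and dropping the last term gives

$$f(u)-f(\alpha)\le\max_{p\in S}g_p(\alpha)-\alpha^Tg(\alpha)\qquad\text{for all }u\in\triangle_S. \tag{2.3}$$

An FW step from $\alpha$ selects an index $p$ with the largest $g_p(\alpha)$ and maximizes $f$ on the segment from $\alpha$ to $e(p)$.

## 3 Stochastic Frank-Wolfe for SVM

**3.1 The Dual Problem.** Given a kernel matrix $K$, labels $y\in\{-1,1\}^N$ and a parameter $C>0$, problem (aD) of [4] is to maximize $f$ on $\triangle$ with

$$A=K\odot yy^T+yy^T+\frac{I}{2C}. \tag{3.4}$$

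This matrix is positive definite.

**3.2 SFW Algorithm.** The algorithm starts from a random index $i_0$, with $S^{(0)}=\{i_0\}$ and $\alpha^{(1)}=e(i_0)$. Write $g^{(k)}=g(\alpha^{(k)})$. Iteration $k\ge1$ is as follows.

1. An index $i_k$ is offered. If $g^{(k)}_{i_k}\ge\max_{p\in S^{(k-1)}}g^{(k)}_p$, it is *admitted* and $S^{(k)}=S^{(k-1)}\cup\{i_k\}$. Otherwise $S^{(k)}=S^{(k-1)}$.
2. Choose $p_k\in\arg\max_{p\in S^{(k)}}g_p^{(k)}$, and set $\mathbf d^{(k)}=e(p_k)-\alpha^{(k)}$.
3. Let $\alpha^{(k+1)}$ maximize $f$ on $\{\alpha^{(k)}+\lambda\mathbf d^{(k)}:0\le\lambda\le1\}$.

These are Algorithms 1 and 2 of [4], whose clamped stepsize is the closed form of step 3. As there, we set

$$Q_k=\mathbf d^{(k)T}A\mathbf d^{(k)},\qquad Q=\sup_kQ_k.$$

We call a run *fair* if every index that never enters the working set is offered infinitely often. Repeated passes through the data, in any order, are fair. So is any run in which all samples enter the working set.

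## 4 Convergence Analysis

DEFINITION 4.1. *For $u\in\triangle$, iteration $k$ is **$u$-good** if*

$$\mathbf d^{(k)T}g^{(k)}\ge f(u)-f(\alpha^{(k)}).$$

*The **delay** $B$ of a run is the number of iterations that are not $\alpha^*$-good.*

Lemma 4.1 of [4] amounts to the assertion that $B=0$. By (2.3), this is true if $p_k$ always maximizes $g^{(k)}_p$ over all $N$ indices. It is false for SFW in general.

LEMMA 4.1. *If $n\ge1$ of the iterations $1,\dots,k-1$ are $u$-good, then*

$$f(u)-f(\alpha^{(k)})\le\frac{4Q}{n+3}.$$

*Proof.* The sequence $\beta_j=f(u)-f(\alpha^{(j)})$ is nonincreasing, and we may assume $\beta_k>0$. If iteration $j<k$ is $u$-good, the line search and (2.2) give

$$\beta_j-\beta_{j+1}\ge\lambda\beta_j-\lambda^2Q\qquad\text{for all }\lambda\in[0,1].$$

The choice $\lambda=1$ shows that $0<\beta_{j+1}\le Q$. We may therefore choose $\lambda=\beta_{j+1}/(2Q)$, which gives

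$$\beta_j-\beta_{j+1}\ge\frac{\beta_{j+1}(2\beta_j-\beta_{j+1})}{4Q}\ge\frac{\beta_j\beta_{j+1}}{4Q},\qquad\text{so}\qquad\frac{4Q}{\beta_{j+1}}\ge\frac{4Q}{\beta_j}+1.$$

Thus $4Q/\beta_j$ never decreases, is at least 4 after the first good iteration, and gains at least 1 at each of the other $n-1$. ∎

THEOREM 4.1. *In every fair run of SFW the delay $B$ is finite, and for all $k\ge B+2$,*

$$f(\alpha^*)-f(\alpha^{(k)})\le\frac{4Q}{k+2-B}. \tag{4.5}$$

*Moreover, $B<m$ for any $m\ge1$ such that $S^{(m)}$ is the final working set.*

*Proof.* The working set only grows, so it equals a fixed set $S$ from some iteration $m$ on. Let $u$ maximize $f$ on $\triangle_S$. By (2.3), every iteration $k\ge m$ is $u$-good. The iterates lie in $\triangle_S$, so Lemma 4.1 gives $f(\alpha^{(k)})\to f(u)$. Since $u$ is the unique maximizer on this compact face, $\alpha^{(k)}\to u$.

An index $i\notin S$ is rejected infinitely often. Hence every index $i$ satisfies $g_i^{(k)}\le\max_{p\in S}g_p^{(k)}$ for infinitely many $k$. In the limit,

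$$g_i(u)\le\max_{p\in S}g_p(u)\le u^Tg(u),$$

where the second inequality holds because $f$ does not increase from $u$ toward any vertex of $\triangle_S$. Now (2.3), applied at the point $u$ with the full index set, gives $f(\alpha^*)\le f(u)$.

Therefore $u=\alpha^*$ and $B<m$. At least $k-1-B$ of the first $k-1$ iterations are $\alpha^*$-good, and Lemma 4.1 yields (4.5). ∎

Accuracy $\epsilon$ is thus reached within $B+1+\lfloor4Q/\epsilon\rfloor$ iterations. At the cost of $O(dk)$ for iteration $k$ used in [4], the running time is

$$O\big(d\,(1+B+Q/\epsilon)^2\big).$$

This is the claimed $O(dQ^2/\epsilon^2)$ once $\epsilon\le Q/(B+1)$.

Under independent sampling, the delay has an explicit bound. As in [8], we use the probability that a useful vertex is drawn. Because SFW keeps that vertex, the cost of sampling is additive.

PROPOSITION 4.1. *If each $i_k$ is uniform and independent of the past, and $\alpha^*$ has $s$ nonzero entries, then $\mathbb E[B]\le Ns$.*

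*Proof.* Let $E_k$ be the event that some $i$ in the support of $\alpha^*$ has $g_i^{(k)}>\max_{p\in S^{(k-1)}}g^{(k)}_p$. Outside $E_k$, iteration $k$ is $\alpha^*$-good by (2.3).

The event $E_k$ is determined before $i_k$ is drawn. When it occurs, with probability at least $1/N$ such an $i$ is offered and enters the working set for the first time. This can happen at most $s$ times, so $\mathbb E[B]\le\sum_k\Pr(E_k)\le Ns$. ∎

## 5 Counterexamples

This section shows why Theorem 4.1 must differ from (1.1). None of it is used in the proofs above. From now on, $\beta_k=f(\alpha^*)-f(\alpha^{(k)})$.

**5.1 The Delay Cannot Be Removed.**

PROPOSITION 5.1. *For each $N$ there is a separable one-dimensional training set with the following property. If each of $i_0,i_1,\dots$ is uniformly distributed, then for $8\le k<N$, with probability at least $1-k/N$,*

$$\beta_k>\frac34>\frac{Q}{k-1/2}.$$

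The hypothesis covers both independent draws and random permutations.

*Proof.* Take $N-1$ samples with $x_i=y_i=1$ and one with $x_i=y_i=-1$. Use the linear kernel and $C=1$. Then $A=\mathbb 1\mathbb 1^T+yy^T+I/2$, and on $\triangle$,

$$-f(\alpha)=1+(y^T\alpha)^2+\tfrac12\|\alpha\|^2.$$

Every search direction has $\mathbb 1^T\mathbf d=0$, $|y^T\mathbf d|\le2$ and $\|\mathbf d\|^2\le2$. So $Q\le5$, and $Q/(k-1/2)\le2/3$ for $k\ge8$.

Putting weight $1/2$ on one sample of each class shows that $-f(\alpha^*)\le5/4$. With probability at least $1-k/N$, the negative sample is not among $i_0,\dots,i_{k-1}$. In that case $y^T\alpha^{(k)}=1$, so $-f(\alpha^{(k)})>2$ and $\beta_k>3/4$. ∎

On this event, Lemma 4.1 allows at most 23 good iterations before $k$, so $B\ge k-24$. Taking $k=\lfloor N/2\rfloor$ shows that, with probability at least $1/2$, both $B$ and the time to reach accuracy $1/2$ are $\Omega(N)$. Since $d=1$ and $Q\le5$, the running time $O(dQ^2/\epsilon^2)$ also fails as a bound uniform in $N$.

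**5.2 A Geometric Description.** The remaining examples use the minimum-norm form of the problem, in which FW is Gilbert's algorithm [11].

LEMMA 5.1. *Let $z_1,\dots,z_N$ be affinely independent. For any labels and any $C>0$, there are samples and a number $\tau>0$ for which the linear kernel gives $A_{ij}=\tau(\langle z_i,z_j\rangle+1)$.*

*Proof.* The Gram matrix $M$ of the vectors $(z_i,1)$ is positive definite. For large $\tau$, the matrix $\tau M-yy^T-I/(2C)$ is therefore the Gram matrix of some vectors $r_i$. Take $x_i=y_ir_i$. ∎

The factor $\tau$ multiplies both $\beta_k$ and $Q$ and does not affect the iterates, so we divide it out. In terms of $w=\sum_i\alpha_iz_i$, SFW prefers the point $z_p$ with the smallest $\langle w,z_p\rangle$, and moves to the point of least norm on $[w,z_p]$. We have $Q_k=\|z_p-w\|^2$ and $\beta_k=\|w\|^2-\|w^*\|^2$.

Two small examples account for the side conditions of Theorem 4.1.

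- *Fairness cannot be dropped.* Start at $(0,1)$, then offer $(-2,2)$, which is rejected, and then $(1,0)$. If the rejected point is never offered again, the iterate stays at $w=(1/2,1/2)$. This is not optimal, since $\langle w,(-2,2)\rangle<\|w\|^2$.
- *The first iterate must be excluded.* On the real line, start at $H+1$ and offer $H>0$. Then $B=0$ and $Q=1$, but $\beta_1=2H+1$ is arbitrarily large.

**5.3 The Factor 4 Is Sharp.** Like the classical lower bounds for first-order methods [12], the next example introduces one new coordinate per step.

PROPOSITION 5.2. *There are fair runs in which every $p_k$ is a best vertex of the whole simplex, so that $B=0$, and in which $k\beta_k/Q$ is arbitrarily close to 4 at an arbitrarily large index $k$.*

*Proof.* Fix integers $2\le T<L$ and orthogonal vectors $a_T,\dots,a_L$ with $\|a_t\|^2=1/(t(t-1))$. Put

$$c=\sum_{t=T}^L(t-1)a_t,\qquad v_t=\frac{(t+1)a_{t+1}-(t-1)a_t}{2}\quad(T\le t<L).$$

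Take the points

$$c+a_T,\quad c+v_T,\ \dots,\ c+v_{L-1},\quad c.$$

They are affinely independent, because each $v_t$ involves a new vector $a_{t+1}$. Since $\langle c,a_t\rangle=1/t$ and $\langle c,v_t\rangle=1/(2t)$ are positive, $w^*=c$. Start at the first point and proceed cyclically through the list.

Suppose $w=c+a_t$ when $c+v_t$ is offered, as is the case for $t=T$. Then $\langle w,v_t\rangle=0$, while $\langle w,a_T\rangle>0$ and $\langle w,v_j\rangle>0$ for $j\ne t$. So $c+v_t$ is a best point overall, and it is strictly better than all earlier points. It is therefore selected. Furthermore,

$$v_t-a_t=\frac{t+1}{2}(a_{t+1}-a_t),\qquad\langle c+a_{t+1},\,a_{t+1}-a_t\rangle=\frac1{t+1}-\frac1t+\frac1{t(t+1)}=0.$$

Hence the line search stops at $c+a_{t+1}$, and the curvature of this step is $\|v_t-a_t\|^2=(t+1)/(2(t-1))$.

From $c+a_L$ the algorithm moves to $c$, with curvature $\|a_L\|^2<1/2$, and all later directions are zero. Thus

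$$Q=\frac{T+1}{2(T-1)},\qquad\beta_k=\frac2L+\frac1{L(L-1)}\quad\text{at }k=L-T+1.$$

Take $L=T^2$ and let $T\to\infty$. ∎

For $T=2$ and $L=5$, this is a five-sample counterexample to (1.1) that can be checked by hand:

$$Q=\frac32,\qquad\beta_4=\frac9{20}>\frac37=\frac{Q}{4-1/2}.$$

**5.4 No Shift Rescues the Printed Numerator.** One might hope to keep the numerator $Q$ by allowing an arbitrary $\zeta$ and considering only large $k$. A zigzagging example, of the kind studied in [13] and in [14, Theorem 7], rules this out.

PROPOSITION 5.3. *There is a fair run on four samples with $\lim_{k\to\infty}k\beta_k>Q$.*

*Proof.* Let $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=-(1,1)/\sqrt2$. In $\mathbb R^3$, take $z_i=(v_i,1)$ and $z_0=(0,0,1+\eta)$, with $\eta>0$ small. These points are affinely independent, and $w^*=(0,0,1)$. Start at $z_0$ and offer $1,2,3,0$ cyclically.

Write $w=(\rho X,1+\rho)$ with $X\in\mathbb R^2$, so that initially $X=0$ and $\rho=\eta$. The $O(\cdot)$ terms below have absolute constants for $\|X\|\le2$ and $0<\rho\le\eta$. We have

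$$\langle w,z_i\rangle=1+\rho+\rho\langle X,v_i\rangle\quad(i=1,2,3),\qquad\langle w,z_0\rangle>1+\rho.$$

So SFW selects the available $i\in\{1,2,3\}$ with the smallest *score* $\langle X,v_i\rangle$, provided this score is at most 0.

For such a step, put $\theta=1-\langle X,v_i\rangle\in[1,3]$. Then $Q_k=1+O(\rho)$, and the stepsize is $\lambda=\langle w,w-z_i\rangle/Q_k=\theta\rho+O(\rho^2)\in(0,1/2)$. The new values satisfy

$$\rho'=(1-\lambda)\rho,\qquad\frac1{\rho'}-\frac1\rho=\theta+O(\rho),\qquad X'=X+\Big(\frac1{\rho'}-\frac1\rho\Big)v_i.$$

The step therefore resets the component of $X$ along $v_i$ to $1+O(\rho)$ and leaves the orthogonal component unchanged.

The first two steps use $v_1$ and $v_2$, both with score 0, and give $X=(1,1)+O(\rho)$. From then on the following cycle repeats. All numerical entries are correct up to $O(\rho)$, and the roles of $v_1$ and $v_2$ may be exchanged in any cycle.

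| $X$ before | scores of $v_1,v_2,v_3$ | selected | $\theta$ | $X$ after |
|---|---|---|---|---|
| $(1,1)$ | $1,\ 1,\ -\sqrt2$ | $v_3$ | $1+\sqrt2$ | $v_3$ |
| $v_3$ | $-\frac1{\sqrt2},\ -\frac1{\sqrt2},\ 1$ | $v_1$ | $1+\frac1{\sqrt2}$ | $(1,-\frac1{\sqrt2})$ |
| $(1,-\frac1{\sqrt2})$ | $1,\ -\frac1{\sqrt2},\ \frac12-\frac1{\sqrt2}$ | $v_2$ | $1+\frac1{\sqrt2}$ | $(1,1)$ |

The last two steps reset both coordinates of $X$. Errors therefore do not accumulate between cycles, and $\|X\|\le2$ throughout.

Each cycle increases $1/\rho$ by $3+2\sqrt2+O(\rho)$. Hence $\rho\to0$ and $k\rho\to3/(3+2\sqrt2)$. Since $\beta_k=2\rho+O(\rho^2)$,

$$k\beta_k\to\frac6{3+2\sqrt2}>1.029.$$

On the other hand $Q=1+O(\eta)$, which is less than $1.029$ for small $\eta$. ∎

## 6 Conclusions and Future Work

Theorem 4.1 of [4] does not hold as stated. Every fair run of SFW does converge at the rate $4Q/(k+\zeta)$, with $\zeta=2-B$. In this bound the delay cannot be omitted and the factor 4 cannot be lowered.

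Two questions remain. We have bounded the expected delay for independent sampling, but not for cyclic passes. Also, if $\zeta$ may depend arbitrarily on the run, our results place the best numerator between $1.029\,Q$ and $4Q$ without determining it. We have not addressed the separate claim of [4] about away steps.

## References

[1] Tsang, I. W., Kwok, J. T. & Cheung, P. M. (2005) Core Vector Machines: Fast SVM Training on Very Large Data Sets. *Journal of Machine Learning Research* **6**:363-392.

[2] Frank, M. & Wolfe, P. (1956) An Algorithm for Quadratic Programming. *Naval Research Logistics Quarterly* **3**:95-110.

[3] Clarkson, K. L. (2010) Coresets, Sparse Greedy Approximation, and the Frank-Wolfe Algorithm. *ACM Transactions on Algorithms* **6**(4):63.

[4] Ouyang, H. & Gray, A. (2010) Fast Stochastic Frank-Wolfe Algorithms for Nonlinear SVMs. In *Proc. SIAM Intl. Conf. on Data Mining (SDM)*.

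[5] Jaggi, M. (2013) Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization. In *Proc. 30th Intl. Conf. on Machine Learning (ICML)*.

[6] Pokutta, S. (2023) The Frank-Wolfe Algorithm: A Short Introduction. arXiv:2311.05313, Theorem 4.4.

[7] Bomze, I. M., Rinaldi, F. & Zeffiro, D. (2021) Frank-Wolfe and Friends: A Journey into Projection-Free First-Order Optimization Methods. arXiv:2106.10261, Section 5.2.

[8] Kerdreux, T., Pedregosa, F. & d'Aspremont, A. (2018) Frank-Wolfe with Subsampling Oracle. arXiv:1803.07348, Theorem 2.1.

[9] Lacoste-Julien, S. & Jaggi, M. (2015) On the Global Linear Convergence of Frank-Wolfe Optimization Variants. In *Advances in Neural Information Processing Systems (NIPS)*.

[10] von Hohenbalken, B. (1977) Simplicial Decomposition in Nonlinear Programming Algorithms. *Mathematical Programming* **13**:49-68.

[11] Gilbert, E. G. (1966) An Iterative Procedure for Computing the Minimum of a Quadratic Form on a Convex Set. *SIAM Journal on Control* **4**(1):61-80.

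[12] Nemirovsky, A. S. & Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization.* Wiley.

[13] Canon, M. D. & Cullum, C. D. (1968) A Tight Upper Bound on the Rate of Convergence of Frank-Wolfe Algorithm. *SIAM Journal on Control* **6**(4):509-516.

[14] Li, H., Condat, L. & Richtárik, P. (2026) From Frank-Wolfe to Projected-Vertex Descent. arXiv:2612.20602.
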